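# Concise One-Layer Transformers Can Learn Dictionary Lookup

Claude

*Autonomous unpublished manuscript*

## Abstract

One-layer transformers of constant embedding dimension can look up a key in a dictionary over a vocabulary of any size, provided each key shares an input position with its value. The known constructions choose the token embeddings by hand. We prove that training can find such a solution. Our transformer has one softmax head, embedding dimension 10, and fixed projection matrices that make the target position an attention sink. Its embeddings and unembedding are trained jointly on cross-entropy with weight decay. Every approximate second-order stationary point of this objective answers every lookup problem correctly, and noisy stochastic gradient descent reaches one in polynomial time from any initialization of polynomial norm. We also determine what is learned: as weight decay vanishes, the keys become evenly spaced points lifted to a parabola. Finally, we show that without a strong sink the objective has local minima that fail the task.

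## 1 Introduction

A proof that a small transformer can perform a task usually exhibits weights chosen by a person. It leaves open whether an optimizer, given only examples, would arrive at weights that work. The question is hardest when the embedding dimension is tiny compared with the vocabulary, because the tokens then cannot have nearly orthogonal vectors.

**Expressivity and Trainability.** Hampe et al. (2026) define the *c-size* of a transformer as the product of its number of heads, embedding dimension and precision. They call a family *concise* if its c-size is polylogarithmic. They construct a concise 1-layer family of dimension 4 that performs dictionary lookup over $N$ tokens when keys and values share positions.

Their evidence on training is experimental. With $N=1000$ and random initialization, accuracy is about 1% in dimension 4, about 62% in dimension 8, and above 99% in dimension 16. This leaves open whether any concise family can be trained efficiently as $N$ grows. They close by asking which representations training prefers, and how a model could be biased toward good ones.

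**Attention Sinks.** In their construction, the position holding the target key attends to itself as well as to the matching entry. It carries no value, so it acts as an *attention sink*. Let $M$ be the ratio of its weight to that of the matching entry. We compare two cases.

- **Fixed sink.** $M$ is a constant. The construction of Hampe et al. has $M=1$.
- **Strong sink.** $M$ is a sufficiently large polynomial in $N$. This shifts one attention score by $O(\log N)$ and does not change the relative weights of the dictionary entries.

**Our Contributions.**

- For a strong sink, in §4 we prove that every approximate second-order stationary point of the training objective performs dictionary lookup on all inputs of all lengths. Noisy stochastic gradient descent therefore trains a transformer of dimension 10 and c-size $O(\log N)$ in polynomial time.
- In §5 we show that, in the limit of small weight decay, all these points use the same representation up to a reordering of the tokens.
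- For a fixed sink, in §6 we construct local minima that fail the task at all sufficiently small weight decays on the attention parameters.

The main tool, in §3, treats the gradient of a softmax-type loss as a flow between tokens. It works in every dimension.

**Related work.** Training guarantees for retrieval generally keep the embeddings fixed and at least nearly orthogonal (Bietti et al., 2023; Nichani et al., 2024). Wang et al. (2024) learn token selection using untrained position codes of logarithmic dimension. Vural et al. (2026) analyze three gradient steps for factual recall with frozen Gaussian embeddings, whose dimension is a power of the vocabulary size. We know of no earlier guarantee for lookup with learned embeddings of constant dimension.

Corollary 3.2 concerns cross-entropy with free features, a standard model of neural collapse. The landscape theorems of Zhu et al. (2021) and Yaras et al. (2022) identify all local minima, but require more dimensions than classes. For many classes, Jiang et al. (2024) describe global optima, and Gao et al. (2023) study gradient descent under particular choices of hyperparameters.

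Attention sinks were documented by Xiao et al. (2024), and Ran-Milo (2026) proves that they are needed to express certain tasks. Their role here concerns optimization. Our passage from stationary points to running time follows the saddle-escape method of Ge et al. (2015) and Jin et al. (2021).

## 2 Preliminaries

### 2.1 Conventions

We write $|\cdot|$ for the Euclidean norm of a vector or of a whole table of vectors. A point is *$\delta$-stationary* for $f$ if $|\nabla f|\le\delta$ and $\nabla^2 f\succeq-\delta I$ there. Local minima have this property, and it persists when some variables are held fixed. To *test* with a direction is to take its inner product with $\nabla f$.

For $z\in\mathbb R^N$, let $p(z)=\operatorname{softmax}(z)$, $\ell(z,y)=-\ln p_y(z)$ and $\operatorname{osc}(z)=\max z-\min z$. The function $\ell$ is convex in $z$, and its second derivative along $\zeta$ is $\operatorname{Var}_{p(z)}(\zeta)$. Its first three derivatives are bounded by absolute constants. If $\operatorname{osc}(z-z')\le t$, then $p(z)$ and $p(z')$ agree entrywise within a factor $e^t$. Hence

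$$|\ell(z,y)-\ell(z',y)|\le t,\qquad \operatorname{Var}_{p(z')}(\zeta)\ge e^{-t}\operatorname{Var}_{p(z)}(\zeta).\tag{1}$$

### 2.2 Dictionary Lookup

The vocabulary $\mathcal V$ has $N\ge2$ tokens. A *lookup problem* consists of a set $S\subseteq\mathcal V$ of keys, a value $y_b\in\mathcal V$ for each $b\in S$, and a target $a\in S$. The answer is $y=y_a$. The other keys are *distractors*.

Training examples are drawn as in Hampe et al. We fix a length $n$ with $2\le n\le N$. The set $S$ is uniform of size $n$, the target is uniform in $S$, and the values are independent and uniform. For any $a\ne b$, the event that the target is $a$ and $b\in S$ has probability at least $N^{-2}$.

### 2.3 Transformer Model

Fix $m\ge1$ and $M\ge1$. The trainable parameters $\theta$ are, for each token $\tau$, four vectors $q_\tau,k_\tau,v_\tau,u_\tau\in\mathbb R^m$ and two biases $c_\tau,\omega_\tau\in\mathbb R$. Queries are not tied to keys, and values are not tied to the unembedding. Let $\bar v$ be the mean of the $v_\tau$, let $\tilde v_\tau=v_\tau-\bar v$, and let $U$ have rows $u_\tau$.

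**Input Embedding.** Token $\tau$ is embedded as $(q_\tau,k_\tau,\tilde v_\tau,c_\tau,1)$. An entry occupies one position, which holds the embeddings of its key and value, concatenated. The last position holds the embedding of the target followed by zeros. The embedding dimension is $6m+4$, which is 10 for $m=1$.

**Softmax Attention Layer.** There is one scaled dot-product head. Its fixed linear projections produce the following vectors, with values padded by zeros.

| Position | Query | Key | Value |
|---|---|---|---|
| entry $(b,y_b)$ | not used | $(k_b,\ c_b-\ln M)$ | $((M+1)\tilde v_{y_b},\ 1)$ |
| target $a$ | $\sqrt{m+1}\,(q_a,1)$ | $(k_a,\ c_a)$ | $(0,\ 1)$ |

The term $-\ln M$ is read from the constant coordinate of the value's embedding. There are no residuals, layernorms or feedforward layers.

**Output Mapping.** Row $j$ of the unembedding is $(u_j,\ \omega_j+u_j\cdot\bar v)$, and the output is the token with the largest logit. Define the *gaps* and their exponentials by

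$$g_{ab}=q_a\cdot(k_a-k_b)+c_a-c_b,\qquad x_{ab}=e^{-g_{ab}}.$$

In particular $x_{aa}=1$. The logits are then

$$z=Uh+\omega,\qquad h=\bar v+\sum_{b\in S}\beta_b\tilde v_{y_b},\qquad \beta_b=\frac{(M+1)x_{ab}}{M+\sum_{b'\in S}x_{ab'}}.\tag{2}$$

Note that $\beta_b\le x_{ab}$ and $\sum_b\beta_b\le M+1$.

### 2.4 Training

With $L=\mathbb E\,\ell(z,y)$, the objective is

$$f(\theta)=L+\frac\mu2(|u|^2+|v|^2)+\frac\lambda2(|q|^2+|k|^2)+\frac\nu2|c|^2,$$

where $\mu,\lambda,\nu>0$. *Noisy SGD* is the iteration $\theta_{t+1}=\theta_t-\eta\widehat\nabla f(\theta_t)+\sigma\xi_t$. Here $\widehat\nabla f$ is computed on a fresh batch of examples, and $\xi_t$ has independent uniform $\pm1$ entries.

If the distractors had weight zero, the logits would be $z^y=Uv_y+\omega$. We put $p^y=p(z^y)$ and call $L_0=\frac1N\sum_y\ell(z^y,y)$ the *clean loss*.

## 3 Separating Tokens in Any Dimension

Training must match each query to its key, and each value to its row of the unembedding. One lemma handles both problems. Sums over $a,b$ in this section omit $a=b$.

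**Lemma 3.1.** *Let $\Phi$ be a smooth function of the gaps. Let $0<\lambda\le1/3$, $A\ge1$ and $\delta\le\lambda/(12N^3)$. Suppose $(q,k,c)$ is $\delta$-stationary for $\Phi(g)+\frac\lambda2(|q|^2+|k|^2)$. Suppose that at this point the numbers $w_{ab}=-\partial\Phi/\partial g_{ab}$ satisfy*

$$0\le w_{ab}\le Ae^{-g_{ab}},\qquad \nabla^2\Phi[\Delta,\Delta]\le A\sum_{a,b}w_{ab}\Delta_{ab}^2\quad\text{for all }\Delta.\tag{3}$$

*Put $R=\max(1,|q|,|k|)$ and $\Lambda=\ln(A/\lambda)$. Then*

$$R^2\le32N^{10}\Lambda,\qquad \sum_bw_{ab}\le256AN^{11}\lambda\Lambda\quad\text{for every }a.$$

*Proof.* Stationarity in $c_a$, $q_a$ and $k_a$ says that each of the following holds with error at most $\delta$:

$$\sum_bw_{ab}=\sum_bw_{ba},\qquad \sum_bw_{ab}(k_a-k_b)=\lambda q_a,\qquad \sum_b(w_{ab}q_a-w_{ba}q_b)=\lambda k_a.\tag{4}$$

*A circulation.* View $w$ as a flow on the complete directed graph. Repeatedly subtract the largest possible flow around a simple cycle. This stops after at most $N^2$ cycles. Their sum $w^\circ\le w$ is a circulation, meaning that inflow equals outflow at each token.

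The remainder is acyclic, with imbalance at most $\delta$ at each token. Each of its edges crosses a cut with no backward edge, so $w_{ab}-w^\circ_{ab}\le N\delta$. Thus, with error at most $3N^2\delta R\le\lambda R/(4N)$,

$$\sum_bw^\circ_{ab}(k_a-k_b)=\lambda q_a,\qquad \sum_bw^\circ_{ba}(q_a-q_b)=\lambda k_a.\tag{5}$$

*Large flows join nearby tokens.* Fix a token $i$. Let $\mathbf n_a$ be the unit vector along $k_a-k_i$, or zero if $k_a=k_i$. The quantities

$$T_{ab}=|k_b-k_i|-|k_a-k_i|+\mathbf n_a\cdot(k_a-k_b)$$

are nonnegative, and $T_{ib}=|k_b-k_i|$. In $\sum w^\circ_{ab}T_{ab}$ the first two terms cancel, because $w^\circ$ is a circulation. By (5), what remains is at most $2N\lambda R$. The same argument applies to $q$ with the flow reversed. Hence

$$\sum_bw^\circ_{ib}|k_i-k_b|\le2N\lambda R,\qquad \sum_bw^\circ_{bi}|q_i-q_b|\le2N\lambda R.\tag{6}$$

With $w$ in place of $w^\circ$, these hold with bound $3N\lambda R$.

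*The norm bound.* We may assume $R>1$. Take the inner product of the first equation in (5) with $q_a$, or of the second with $k_a$, and sum over $a$. Since $w^\circ$ is a circulation, either left side becomes $\sum w^\circ_{ab}g_{ab}$. Therefore

$$\tfrac34\lambda R^2\le\sum_{a,b}w^\circ_{ab}g_{ab}.\tag{7}$$

Consider a cycle with flow $\varphi\ge16N^6\lambda$, and a token $i$ on it. By (6), both $q$ and $k$ change by at most $2N\lambda R/\varphi$ along each of its edges. Its gaps sum to

$$\sum_{(a,b)}(q_a-q_i)\cdot(k_a-k_b)\le N^2(2N\lambda R/\varphi)^2.$$

So this cycle contributes at most $\lambda R^2/(4N^2)$ to (7), and all such cycles contribute at most $\lambda R^2/4$.

The other cycles put total flow at most $\min(16N^8\lambda,Ae^{-g_{ab}})$ on edge $(a,b)$. Use the first bound when $g_{ab}\le\Lambda$ and the second when $g_{ab}>\Lambda\ge1$. In both cases the edge contributes at most $16N^8\lambda\Lambda$. Now (7) gives $R^2\le32N^{10}\Lambda$.

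*Curvature.* Fix $a$ and a unit vector $\mathbf e$. Add $t\mathbf e$ to both $q_a$ and $k_a$, and subtract $t\,q_a\cdot\mathbf e$ from $c_a$. The gaps that change become

$$g_{ab}+t\,\mathbf e\cdot(k_a-k_b)+t^2,\qquad g_{ba}+t\,\mathbf e\cdot(q_a-q_b).$$

Distances are at most $2R$. By (3) and (6), the second derivative of the objective at $t=0$ is therefore at most

$$-2\sum_bw_{ab}+12AN\lambda R^2+2\lambda.$$

It is also at least $-3\delta R^2$. Hence $\sum_bw_{ab}\le8AN\lambda R^2$. ∎

**Corollary 3.2.** *Let $m\ge1$, $0<\mu\le1/3$ and $\delta\le\mu/(12N^3)$. At every $\delta$-stationary point of $L_0+\frac\mu2(|u|^2+|v|^2)$, every token $y$ has $1-p^y_y\le256N^{12}\mu\ln(1/\mu)$.*

*Proof.* Let $(v,u,\omega)$ play the roles of $(q,k,c)$. The gaps are $z^y_y-z^y_j$, and $w_{yj}=p^y_j/N$. A variance is at most a second moment, so (3) holds with $A=1$. ∎

## 4 Strong Sink: A Trainable Concise Family of 1-Layer Transformers

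Let $C$ be a sufficiently large absolute constant. We call the hyperparameters *admissible* if

$$\mu\le N^{-C},\qquad\lambda\le\mu^C,\qquad\nu\le\lambda^C,\qquad M\ge\nu^{-C},\qquad\delta=M^{-C}.\tag{8}$$

**Theorem 4.1.** *For all $2\le n\le N$, all $m\ge1$ and all admissible hyperparameters, every $\delta$-stationary point of $f$ performs dictionary lookup. It gives the correct answer probability at least $1-2\sqrt\mu$ on every lookup problem, of every length up to $N$.*

**Theorem 4.2.** *Take $m=1$ and equality in (8). Let $r\ge1$ and $0<\varepsilon<1$. One can choose $1/\eta$, $1/\sigma$, the batch size and the number of steps, all polynomial in $N$, $r$ and $1/\varepsilon$, so that the following holds. From any $\theta_0$ with $|\theta_0|\le r$, noisy SGD visits a $\delta$-stationary point with probability at least $1-\varepsilon$.*

*The correctness of this point can be certified in $O(N^2)$ operations. If $r$ and $1/\varepsilon$ are polynomial in $N$, it remains correct with $O(\log N)$ bits of precision. The c-size is then $O(\log N)$.*

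Theorem 4.2 is derived in Appendix A. The idea behind Theorem 4.1 is that a strong sink makes $\beta_b\approx x_{ab}$. Each distractor then adds independent, centered noise to $v_y$. More noise can only increase a convex loss, and this supplies the sign condition in (3).

*Proof of Theorem 4.1.* We write $\operatorname{poly}(t)$ for $t^{O(1)}$, with an absolute exponent that does not depend on $C$. Fix a $\delta$-stationary point. Adding a constant to $\omega$ changes nothing, so assume $\sum_j\omega_j=0$. Put

$$X=\max_{a\ne b}x_{ab},\qquad \gamma=\max_y\operatorname{osc}(U\tilde v_y)\le2|u||v|.$$

**Step 1: The value parameters are bounded.** The loss is invariant under $(u,v)\mapsto(tu,v/t)$, and likewise for $(q,k)$. Testing with $(u,-v)$ and $(q,-k)$ gives

$$\big||u|-|v|\big|\le\delta/\mu,\qquad\big||q|-|k|\big|\le\delta/\lambda.\tag{9}$$

Stationarity in $\omega_j$ gives $\mathbb E\,p_j(z)\ge1/(2N)$. So $p_j(z)\ge1/(2N)$ on some input, and hence

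$$|\omega|\le N\big(\ln2N+2|u|\max|h|\big).\tag{10}$$

Here $|h|\le(M+2)|v|$. The loss is convex in $(u,\omega)$ and equals $\ln N$ when both vanish. Testing with $(u,\omega)$ gives

$$L-\ln N+\mu|u|^2\le\delta(|u|+|\omega|)\le\delta\operatorname{poly}(M)(1+|u|^2).$$

Thus $|u|,|v|,\gamma\le\operatorname{poly}(1/\mu)$ and $L\le\ln N+1/M$.

**Step 2: The sink dominates.** Let $B=\min(X,M+1)$. Every distractor has $\beta_b\le B$, and differentiating (2) gives

$$|\partial L/\partial g_{ab}|\le2\gamma\min(B,x_{ab}).\tag{11}$$

Suppose that $B>\nu^{-4}$. Let $z'=z-\beta_aU\tilde v_y$, which is independent of $y$. Define

$$\Psi(z')=\ln\Big(\frac1N\sum_je^{z'_j-\operatorname{mean}z'}\Big)\ge0.$$

Then $\mathbb E\,\ell(z',y)=\ln N+\mathbb E\Psi$, so (1) and Step 1 give $\mathbb E\Psi\le\gamma+1/M$.

Choose $(a,b)$ with $x_{ab}=X$. Whenever the target is $a$ and $b\in S$, we have $\beta_b\ge B/N$. Fix everything except $y_b$. The difference between $z'$ and its average over $y_b$ is $\beta_bU\tilde v_{y_b}$. Since $\operatorname{osc}$ is a seminorm, some choice of $y_b$ gives $\operatorname{osc}(z')\ge\beta_b\gamma/2$.

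So with probability at least $N^{-3}$, some entry of $z'$ exceeds its mean by at least $t=B\gamma/(2N^2)$. On that event $\Psi\ge t-\ln N$. Also $\Psi\ge\ln(1+t^2/(2N))$, because $e^s-1-s$ is nonnegative and is at least $s^2/2$ for $s\ge0$. Therefore

$$\max\{t-\ln N,\ \ln(1+t^2/(2N))\}\le N^3(\gamma+1/M).$$

The first term gives $\gamma\le\operatorname{poly}(1/\mu)/B$. Since $1/M\le2/B$, the second then gives

$$B\gamma\le\operatorname{poly}(1/\mu)/\sqrt B\le\operatorname{poly}(1/\mu)\nu^2.$$

By (11), stationarity in $c$ and $q$ now implies

$$\nu|c|\le\delta+\operatorname{poly}(1/\mu)\nu^2,\qquad\lambda|q|\le\delta+\operatorname{poly}(1/\mu)\nu^2|k|.$$

With (9), this forces $|q|,|k|,|c|\le1/10$. Then $X\le e$, a contradiction. We conclude that $X=B\le\nu^{-4}$.

The gaps are linear in $(k,c)$. Testing with $(k,c)$ and using (11) gives

$$\lambda|k|^2+\nu|c|^2\le\delta(|k|+|c|)+2\gamma\sum_{a\ne b}x_{ab}|\ln x_{ab}|.$$

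By (9) and (10), all parameters are now at most $\operatorname{poly}(1/\nu)$. It follows from (2) that $\beta_b-x_{ab}$ and its first two derivatives are at most $\operatorname{poly}(1/\nu)/M$ at our point. The point is therefore $\delta'$-stationary, with $\delta'=M^{-1/2}$, for the objective in which $h$ is replaced by

$$h=v_y+\sum_{b\in S\setminus\{a\}}x_{ab}\tilde v_{y_b}.\tag{12}$$

We use (12) until the last step and write $\Phi$ for the resulting expected loss.

**Step 3: Distractors are costly.** Let $\mathcal E=\Phi-L_0$. For independent uniform tokens $y,y'$, put

$$G(t)=\mathbb E\,\ell(z^y+tU\tilde v_{y'},y)-L_0.$$

This function is convex, with $G(0)=G'(0)=0$. Similarly, given $a$ and $S$, the expected loss is convex in the distractor weights and has zero derivative in $x_{ab}$ at $x_{ab}=0$. It is thus nondecreasing in each weight. Consequently $\Phi$ is convex in the gaps, and

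$$G(X)\le N^2\mathcal E.\tag{13}$$

Let $Y=\max(X,1/\mu)\le\nu^{-4}$. We claim that

$$\mathcal E\ge\min(X,1)^2/\operatorname{poly}(Y).\tag{14}$$

Note that $|u|,|v|,|h|,|\omega|\le\operatorname{poly}(Y)$.

We first show that $u$ is not small. Take unit vectors $\mathbf e\in\mathbb R^m$ and $\mathbf r\in\mathbb R^N$ with $\sum_jr_j=0$. Add $tr_j\mathbf e$ to both $u_j$ and $v_j$ for all $j$. At $t=0$, the logits satisfy $|\dot z|\le\operatorname{poly}(Y)(|u|+|v|)$ and $\ddot z=2\rho\,\mathbf r$, where $\rho=\sum_{b\in S}x_{ab}r_{y_b}$.

We have $\mathbb E\rho=0$ and $\mathbb E[\rho r_y]=1/N$. Also $p(z)$ is within $\operatorname{poly}(Y)|u||v|$ of the constant $p(\omega)$. So the second derivative of the objective is at most

$$-2/N+2\mu+\operatorname{poly}(Y)(|u|+|v|)^2.\tag{15}$$

It is at least $-2\delta'$. With (9), this gives $\kappa:=\mu|u|^2/2\ge1/\operatorname{poly}(Y)$.

The noise in (12) is centered given $y$, so $\mathcal E=\mathbb E\,\mathrm{KL}(p^y\,\|\,p(z))$. Pinsker's inequality gives $\mathbb E\|p^y-p(z)\|_1\le\sqrt{2\mathcal E}$. Replacing $p(z)$ by $p^y$ in the gradient of $\Phi$ with respect to $(u,\omega)$ yields exactly the gradient of $L_0$, because $\mathbb E[h\mid y]=v_y$. Stationarity in $\omega$ and the test with $(u,\omega)$ therefore give

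$$\Big|\sum_yp^y_j-1\Big|\le\varepsilon'\ \text{ for all }j,\qquad \frac1N\sum_{y,j}p^y_j(z^y_y-z^y_j)\ge2\kappa-\varepsilon',\tag{16}$$

where $\varepsilon'=\operatorname{poly}(Y)(\sqrt{\mathcal E}+\delta')$. If $\varepsilon'>\min(1,\kappa)/(10N)$, then $\mathcal E\ge1/\operatorname{poly}(Y)$ and (14) holds. Assume otherwise.

By (16), some $y$ has $\sum_jp^y_j(z^y_y-z^y_j)\ge\kappa$. This sum equals $\ln p^y_y$ plus the entropy of $p^y$, so $p^y_y\ge1/N$. One of its terms is at least $\kappa/N$. For that $j$, we have $z^y_y-z^y_j\ge\kappa/N$ and $p^y_j\ge1/\operatorname{poly}(Y)$.

Some $y'$ must satisfy $|(u_y-u_j)\cdot\tilde v_{y'}|>\kappa/(4N)$. Otherwise $p^{y'}_y\ge e^{\kappa/(2N)}p^{y'}_j$ for every $y'$, and summing over $y'$ would contradict (16). Hence

$$G''(0)\ge N^{-2}\operatorname{Var}_{p^y}(U\tilde v_{y'})\ge N^{-2}p^y_yp^y_j\Big(\frac\kappa{4N}\Big)^2\ge\frac1{\operatorname{poly}(Y)}.$$

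By (1), $G''(t)\ge G''(0)/e$ for $0\le t\le1/(1+\gamma)$. Integrating twice and using (13) proves (14).

**Step 4: The distractor weights are moderate.** When all gaps vanish, (12) is the average of the $n-1$ vectors $v_y+(n-1)\tilde v_{y_b}$. Convexity gives $\Phi(0)-L_0\le G(N)$. Since $\Phi$ is convex in $(k,c)$, testing with $(k,c)$ gives

$$\mathcal E+\lambda|k|^2+\nu|c|^2\le G(N)+\delta'\operatorname{poly}(1/\nu).\tag{17}$$

If $X\ge2N^3$, then $G(N)\le(N/X)G(X)\le\mathcal E/2$ by (13). Then (17) gives $\mathcal E\le\delta'\operatorname{poly}(1/\nu)$, contradicting (14). So $X<2N^3$ and $Y=1/\mu$.

Since $G(N)\le N\gamma$, (17) also gives $\nu|c|\le\sqrt\nu\operatorname{poly}(1/\mu)$. We may therefore drop the penalty on $c$. The point $(q,k,c)$ is $\lambda^2$-stationary for $\Phi+\frac\lambda2(|q|^2+|k|^2)$.

**Step 5: The distractor weights are small.** We verify (3). Fix $a\ne b$, and let $\mathbb E_{ab}$ denote expectation multiplied inside by the indicator that the target is $a$ and $b\in S$. Write $x=x_{ab}$, $\zeta=U\tilde v_{y_b}$ and $z=z^-+x\zeta$. The vector $\zeta$ is centered and independent of $(z^-,y)$, so

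$$w_{ab}=x\,\mathbb E_{ab}[\nabla\ell(z,y)\cdot\zeta]=x\,\mathbb E_{ab}\int_0^x\operatorname{Var}_{p(z^-+t\zeta)}(\zeta)\,dt.\tag{18}$$

Thus $0\le w_{ab}\le\gamma x$. By (1) and the inequality $(1-e^{-s})/s\ge1/(1+s)$,

$$x^2\,\mathbb E_{ab}\operatorname{Var}_{p(z)}(\zeta)\le(1+\gamma X)w_{ab}.$$

Cauchy–Schwarz now gives

$$\nabla^2\Phi[\Delta,\Delta]=\sum w_{ab}\Delta_{ab}^2+\mathbb E\operatorname{Var}_{p(z)}\Big(\sum_{b\in S\setminus\{a\}}\Delta_{ab}x_{ab}U\tilde v_{y_b}\Big)\le\big(1+N(1+\gamma X)\big)\sum w_{ab}\Delta_{ab}^2.$$

So Lemma 3.1 applies with $A=\operatorname{poly}(1/\mu)$. Convexity in the distractor weights gives $\mathcal E\le\sum w_{ab}$. Hence $\mathcal E\le\operatorname{poly}(1/\mu)\lambda\ln(1/\lambda)$, and (14) gives $X\le\lambda^{1/3}$.

**Step 6: The values are decoded.** The first two derivatives of $\Phi$ and $L_0$ in $(v,u,\omega)$ now differ by at most $\operatorname{poly}(1/\mu)\lambda^{1/3}$. So $(v,u,\omega)$ is $\mu^2$-stationary for the objective of Corollary 3.2. It follows that $p^y_y\ge1-\sqrt\mu$ for every $y$.

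Return to the actual transformer (2), on any lookup problem. Both $1-\beta_a$ and $\sum_{b\ne a}\beta_b$ are at most $NX$, so

$$\operatorname{osc}(z-z^y)\le2NX\gamma.\tag{19}$$

This is at most $\mu$. Therefore $p_y(z)\ge e^{-\mu}(1-\sqrt\mu)\ge1-2\sqrt\mu$. ∎

## 5 Strong Sink: The Learned Representation

In the smallest model, we can describe every stationary point covered by Theorem 4.1.

**Theorem 5.1.** *Fix $N$ and $n$, and let $m=1$. Take admissible hyperparameters with $\mu\to0$, and any corresponding $\delta$-stationary points. For each point there are a bijection $\pi:\mathcal V\to\{0,\dots,N-1\}$ and a scale $s=\Theta(\sqrt{\ln(1/\lambda)})$ such that*

$$\frac{q_a}s,\ \frac{k_a}s=\pi(a)-\frac{N-1}2+o(1),\qquad \frac{g_{ab}}{s^2}=\frac{(\pi(a)-\pi(b))^2}2+o(1).$$

*The same holds for $v$, $u$ and the gaps $z^y_y-z^y_j$, with their own bijection and a scale $\Theta(\sqrt{\ln(1/\mu)})$.*

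The proof is in Appendix B. Training thus numbers the tokens consecutively and places the keys $(k_b,c_b)$ on the parabola $c=\text{const}-k^2/2$. This is the quadratic maximization technique used in hand-built transformers (Barceló et al., 2024; Yang et al., 2025).

## 6 Fixed Sink: Local Minima That Fail

Theorem 4.1 lets $M$ grow as the weight decay shrinks. This cannot be omitted.

**Theorem 6.1.** *Let $m=1$ and $n=N$, with $N$ larger than an absolute constant. Fix any $M\ge1$ and $0<\mu\le1/(2N)$. For all sufficiently small $\lambda$ and all $0<\nu\le\lambda^2$, the objective $f$ has a local minimum at which the transformer does not perform dictionary lookup.*

At this minimum, one query divides its attention between two wrong keys, because an average of two wrong values costs less than a single one. Its own key receives too little attention to pull it away. The proof is in Appendix C.

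## 7 Conclusion

For dictionary lookup with keys and values in the same position, a concise 1-layer family is trainable in polynomial time, in a dimension independent of the vocabulary. In our model a strong attention sink removes every failing local minimum, and training recovers a code previously designed by hand.

The result has limits. The projection matrices are fixed, the value embeddings are centered, and the weight decays are on separated scales. The polynomial in Theorem 4.2 has very large degree, so it does not predict the experiments of Hampe et al. Theorem 6.1 does not say how often random initialization leads to a failing minimum. Training the concise 2-layer family for keys and values in consecutive positions remains open.

## A Proof of Theorem 4.2

Here "polynomial" means polynomial in $N$, $r$ and $1/\varepsilon$. There are $D=6N$ parameters. Let $F\ge1$ be a polynomial bound on $f(\theta_0)$.

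Within distance 1 of the set $\{f\le4F/\varepsilon\}$, weight decay bounds all parameters except $\omega$ by a polynomial. The derivatives of $\ell$ are bounded regardless of $\omega$. So on this region a polynomial $P\ge1$ bounds the first three derivatives of $f$, and also the gradient on each example.

Set $\eta=1/(2P)$. We choose $\sigma$ last, as a sufficiently small inverse polynomial. For now, replace the batch gradient by the true gradient whenever they differ by more than $\sigma^2$.

**One block of steps.** Suppose $f(\theta)\le4F/\varepsilon$ and $\theta$ is not $\delta$-stationary. We show that a block of polynomially many steps stays within distance 1 of $\theta$ and lowers $f$ by at least $\sigma^2$ in expectation. Write $\mathbf g=\nabla f(\theta)$ and $H=\nabla^2f(\theta)$.

A single step is $-\eta\mathbf g+\zeta$ with $|\zeta|\le2\sigma\sqrt D$. It changes $f$ by at most

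$$-\tfrac\eta2|\mathbf g|^2+|\mathbf g||\zeta|+P|\zeta|^2.$$

For a suitable polynomial $K_1$, this is at most $-\sigma^2$ whenever $|\mathbf g|\ge K_1\sigma$. In that case the block is one step.

Otherwise $|\mathbf g|<K_1\sigma\le\delta$, so the least eigenvalue of $H$ is $-\chi<-\delta$. Put $K_2=\sqrt{(D/\eta+4)/\delta}$. Let $\tau$ be the least integer with $(1+\eta\chi)^{\tau-1}\ge K_2$. Then $\tau$ is polynomial, and $\|(I-\eta H)^t\|\le3K_2$ for $t\le\tau$. Compare the iteration with the linear process driven by the same noise:

$$d_0=0,\qquad d_{t+1}=(I-\eta H)d_t-\eta\mathbf g+\sigma\xi_t.$$

For $t\le\tau$ we have $|d_t|\le\mathrm{poly}\cdot\sigma$. The true displacement obeys the same recurrence, with an error per step of at most its squared norm plus $\sigma^2$. By induction it differs from $d_t$ by at most $\mathrm{poly}\cdot\sigma^2$. These polynomials do not depend on $\sigma$.

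The change in $f$ over the block is therefore at most $Q(d_\tau)+\mathrm{poly}\cdot\sigma^3$, where $Q(d)=\mathbf g\cdot d+\frac12d^\top Hd$. The means $\mathbb Ed_t$ follow gradient descent on $Q$, so $Q(\mathbb Ed_\tau)\le0$. Hence

$$\mathbb EQ(d_\tau)\le\frac{\sigma^2}2\sum_{t<\tau}\operatorname{tr}\big(H(I-\eta H)^{2t}\big)\le\frac{\sigma^2}2\Big(\frac D\eta-\delta K_2^2\Big)=-2\sigma^2.$$

Here each positive eigenvalue contributes at most $1/\eta$, by summing a geometric series. For small $\sigma$, the expected decrease is at least $\sigma^2$.

**The whole run.** Stop at the first block boundary that is $\delta$-stationary or has $f>4F/\varepsilon$. Since $f\ge0$, the expected number of blocks is at most $F/\sigma^2$, and the expected final value of $f$ is at most $F$. Apply Markov's inequality to each. With probability at least $1-\varepsilon/2$, we stop at a $\delta$-stationary point within $4F/(\varepsilon\sigma^2)$ blocks.

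By Chebyshev's inequality and a union bound, a polynomial batch size ensures that, with probability at least $1-\varepsilon/2$, no batch gradient is replaced during these steps. This proves the first claim.

**Certification and precision.** By (19), which holds at every parameter setting, the condition

$$z^y_y-z^y_j\ge1+2NX\gamma\quad\text{for all }j\ne y$$

guarantees a logit margin of 1 on every lookup problem. It takes $O(N^2)$ operations to check, and Step 6 shows that every $\delta$-stationary point satisfies it.

Each block moves the parameters by at most 1, so they remain polynomially bounded. The logits then have polynomial Lipschitz constants in all weights and activations. Rounding these to $O(\log(Nr/\varepsilon))$ bits preserves a positive margin. ∎

## B Proof of Theorem 5.1

Put $\Lambda=\ln(1/\lambda)$. We use three facts about $(q,k,c)$.

1. Lemma 3.1 applies with $\delta=\lambda^2$ and $A\le1/\lambda$, so $|q|,|k|=O(\sqrt\Lambda)$.
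2. Every gap $g_{ab}$ with $a\ne b$ is at least $\Lambda/3$.
3. We have $w_{ab}=\Theta(\kappa e^{-\rho g_{ab}})$, where $\kappa>0$ and $\rho\in\{1,2\}$ do not depend on $a,b$.

The first two come from Steps 4 and 5. For the third, the logits in (18) are within oscillation 1 of $z^y$, so (1) gives $w_{ab}=\Theta(G''(0)x_{ab}^2)$. By Step 6, the same facts hold for $(v,u,\omega)$ with $\mu$ in place of $\lambda$ and $\rho=1$. One argument therefore covers both.

**The tokens are ordered.** We have

$$(q_a-q_b)(k_a-k_b)=g_{ab}+g_{ba}\ge2\Lambda/3.$$

So $q$ and $k$ order the tokens in the same way, and all their differences have size $\Theta(\sqrt\Lambda)$. Number the tokens $0,\dots,N-1$ in increasing order. By (6), every $w_{ab}$ is $O(\lambda)$.

If $b$ lies strictly between $a$ and $b'$, then

$$g_{ab'}=g_{ab}+g_{bb'}+(q_b-q_a)(k_{b'}-k_b)\ge g_{ab}+\Lambda/3.\tag{20}$$

So $w_{ab}=o(\lambda)$ unless $a$ and $b$ are adjacent.

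**Adjacent gaps agree.** Write $\Delta q_i=q_{i+1}-q_i$, $\Delta k_i=k_{i+1}-k_i$ and $\varphi_i=w_{i,i+1}$. Sum the equations (4) over $a>i$. The first gives $w_{i+1,i}=\varphi_i+o(\lambda)$, and the other two telescope:

$$\lambda\sum_{a>i}q_a=\varphi_i\Delta k_i+o(\lambda\sqrt\Lambda),\qquad\lambda\sum_{a>i}k_a=\varphi_i\Delta q_i+o(\lambda\sqrt\Lambda).\tag{21}$$

Summing over all tokens shows that $\sum q_a$ and $\sum k_a$ are $o(\sqrt\Lambda)$. The sums in (21) are therefore $\Theta(\sqrt\Lambda)$, and $\varphi_i=\Theta(\lambda)$. By the third fact, all gaps between adjacent tokens, in both directions, agree up to $O(1)$. Set $s=\sqrt{2g_{01}}$.

**The spacing is even.** Let $(\hat q,\hat k)$ be any subsequential limit of $(q,k)/s$. Both vectors have mean zero, and $\Delta\hat q_i\Delta\hat k_i=1$. Write $\Delta\hat q_i=e^{t_i}$ and $\Delta\hat k_i=e^{-t_i}$. For any vector $\hat q$ of mean zero,

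$$\sum_{a>i}\hat q_a=\sum_{j=0}^{N-2}\Gamma_{ij}\Delta\hat q_j,\qquad\Gamma_{ij}=\frac{(\min(i,j)+1)(N-1-\max(i,j))}N>0.$$

By (21), $\Delta\hat q_i\sum_{a>i}\hat q_a=\Delta\hat k_i\sum_{a>i}\hat k_a$. That is, $\sum_j\Gamma_{ij}\sinh(t_i+t_j)=0$ for every $i$. Multiply by $t_i$, sum over $i$, and use the symmetry of $\Gamma$:

$$\sum_{i,j}\Gamma_{ij}(t_i+t_j)\sinh(t_i+t_j)=0.$$

Every term is nonnegative, so all $t_i$ vanish. This determines $\hat q$ and $\hat k$. The formula for the gaps follows from (20) by induction on $|a-b|$. ∎

## C Proof of Theorem 6.1

Number the tokens $0,\dots,K$, where $K=N-1$. Since every key is present, the weights in (2) form a matrix $\beta=(\beta_{ab})$, with one row per target. Let $\beta^\circ$ have $\beta^\circ_{aa}=1$ for $a\ge1$, $\beta^\circ_{0,K-1}=\beta^\circ_{0K}=(M+1)/2$, and zeros elsewhere. Limits are taken as $\lambda\to0$.

**Eliminating the value parameters.** Let $J(\beta)$ be the minimum of $L+\frac\mu2(|u|^2+|v|^2)$ over $(v,u,\omega)$ with $\sum_j\omega_j=0$. This objective is coercive, uniformly for bounded $\beta$. So minimizers exist, and as $\beta\to\beta^\circ$ they approach the compact set $\Omega$ of minimizers at $\beta^\circ$.

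At $\beta^\circ$, the origin is a critical point with value $\ln N$. The direction used in (15) has second derivative $-2K/N^2+2\mu<0$ there, so $J(\beta^\circ)<\ln N$. Since $\gamma=0$ implies $L\ge\ln N$, we have $\gamma>0$ on $\Omega$.

Let $\psi(t)=\mathbb E\,\ell(U(\bar v+t\tilde v_y)+\omega,y)$. In row 0 of $\beta^\circ$, the values contribute only centered noise, so scaling $\tilde v$ up cannot lower that row's loss. Stationarity under this scaling gives $\frac KN\psi'(1)\le-\mu|\tilde v|^2<0$ on $\Omega$.

For a matrix $\beta$ arising from (2), put

$$\alpha=\tfrac12(\beta_{0K}-\beta_{0,K-1}),\qquad\rho=M+1-\beta_{0,K-1}-\beta_{0K}=M\beta_{00}+\sum_{b\le K-2}\beta_{0b}.$$

We claim that there are $\kappa>0$ and $0<\varepsilon_0\le1/2$ such that, whenever $|\beta-\beta^\circ|\le\varepsilon_0$,

$$J(\beta)\ge J(\beta^\circ)+2\kappa\Big(\alpha^2+\sum_{a\ge1}(1-\beta_{aa})\Big)-\rho/\kappa.\tag{22}$$

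To see this, fix a minimizer at $\beta$ and compare its losses at $\beta$ and $\beta^\circ$. By Jensen's inequality, row $a\ge1$ has loss at least $\psi(\beta_{aa})\ge\psi(1)+|\psi'(1)|(1-\beta_{aa})$.

In row 0, move all the weight onto keys $K-1$ and $K$, as $(M+1)/2\mp\alpha$. This changes the loss by at most $2\gamma\rho$. The resulting loss is even in $\alpha$, and has positive second derivative because $\gamma>0$. Compactness makes all these constants uniform near $\Omega$, which proves (22).

**A closed region.** Let $\mathcal R$ be the set of $(q,k,c)$ satisfying:

1. $|\beta-\beta^\circ|\le\varepsilon_0$;
2. $k_1\le\dots\le k_K$;
3. $(q_0-q_{K-1})(k_{K-1}-k_b)\ge T$ for $0\le b\le K-2$.

Condition 3 says that $\beta_{0b}/\beta_{0,K-1}\le e^{-T}x_{K-1,b}$. So $\rho=O(e^{-T})(1-\beta_{K-1,K-1})$ on $\mathcal R$. Fix $T$ large enough that (22) gives

$$J(\beta)\ge J(\beta^\circ)+\kappa\Big(\alpha^2+\sum_{a\ge1}(1-\beta_{aa})\Big)\quad\text{on }\mathcal R.\tag{23}$$

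The function $\bar f=J(\beta)+\frac\lambda2(|q|^2+|k|^2)+\frac\nu2|c|^2$ is coercive. We show that its minimum over $\mathcal R$ is attained in the interior.

Let $s^2=2\ln(1/\lambda)$. As a test point, take $q_a=k_a=s(a-\frac{K+1}2)$ and $c_a=-k_a^2/2$ for $a\ge1$. Take $q_0=s(K-2)/2$, $k_0=0$ and $c_0=-s^2/2$. Then $\alpha=0$, and $x_{ab}\le\lambda$ for $a\ge1$ and $b\ne a$. For small $\lambda$ this point lies in $\mathcal R$ and has $|\beta-\beta^\circ|=O(\lambda)$. With $Z=K(K^2-1)/12$, it follows that

$$\min_{\mathcal R}\bar f\le J(\beta^\circ)+\lambda s^2\big(Z+K^2/8+o(1)\big).\tag{24}$$

**The minimizer is interior.** At a minimizer, (23) and (24) give $|q|,|k|=O(s)$ and $\alpha\to0$. They also give $x_{ab}=O(\lambda s^2)$ for $a\ge1$ and $b\ne a$. Hence $\rho\to0$ and $\beta\to\beta^\circ$, so condition 1 is strict.

For $1\le a<K$,

$$(q_{a+1}-q_a)(k_{a+1}-k_a)=g_{a,a+1}+g_{a+1,a}\ge(1-o(1))s^2.\tag{25}$$

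Both increments are therefore positive and $\Theta(s)$, so condition 2 is strict.

Write $\Delta k=k_K-k_{K-1}$. Since $\alpha\to0$,

$$o(1)=\ln\frac{\beta_{0K}}{\beta_{0,K-1}}=(q_0-q_{K-1})\Delta k-g_{K-1,K}=g_{K,K-1}-(q_K-q_0)\Delta k.$$

Thus $q_{K-1}<q_0<q_K$ and $q_0-q_{K-1}=\Theta(s)$. This makes condition 3 strict for $b\ge1$.

Suppose it is tight for $b=0$ along a sequence $\lambda\to0$. Then $k_0=k_{K-1}-o(s)$. Put $W_{ab}=(q_a-q_b)(k_a-k_b)/s^2$. By (25) and Cauchy–Schwarz, $W_{ab}\ge(b-a)^2-o(1)$ for $1\le a<b\le K$. Likewise $W_{0b}\ge(K-1-b)^2-o(1)$ for $1\le b<K$, and $W_{0K}\ge0$. The inner product of the centered versions of $q$ and $k$ is at most $(|q|^2+|k|^2)/2$, so

$$\frac{|q|^2+|k|^2}{2s^2}\ge\frac1N\sum_{a<b}W_{ab}\ge\frac{KZ+\sum_{j=1}^{K-2}j^2}{K+1}-o(1)=Z+\frac{K^2}4-O(K)-o(1).$$

The constant in $O(K)$ is absolute. For large $K$ this contradicts (23) and (24). The minimizer is therefore interior. Together with value parameters attaining $J$, it is a local minimum of $f$.

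**The minimum fails.** For target 0, changing the answer $y_0$ changes the logits by $o(1)$, because $\beta_{00}\to0$. If the transformer were correct for every $y_0$, all its logits on such inputs would be within $o(1)$ of one another. Taking $y_{K-1}=y_K=y$ would give

$$\operatorname{osc}\big(U\bar v+\omega+(M+1)U\tilde v_y\big)=o(1)\quad\text{for every }y.$$

Subtracting the average over $y$ would give $\gamma=o(1)$. But $\gamma$ is bounded away from zero near $\Omega$. ∎
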